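\documentclass[a4paper,11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\R}{{\mathbb R}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}

\title[The Gradient Projection Method under Weak Sharpness]{Exact Iteration Counts and Step Size Thresholds for the Gradient Projection Method under Weak Sharpness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Variational inequalities; Weak sharp solutions; Gradient projection method; Finite termination; Lower bounds; Step sizes.}

\subjclass[2020]{49J40; 90C33; 47J20; 65K15}

\begin{abstract}
In this paper, we find the worst-case behaviour of the gradient projection method for variational inequalities with a monotone $L$-Lipschitz mapping and a solution set which is weakly sharp with uniform modulus $\alpha$. From distance $D$, the best prescribed step sizes need exactly $\lfloor (LD/\alpha)^2\rfloor+1$ iterations in the worst case. On a suitable affine problem in $\R^3$, no choice of step sizes reaches the solution in fewer than $(LD/\alpha)^2$ iterations. We also prove that step sizes $\gamma_n\to0$ give finite termination on all such problems whose mapping is bounded on the solution set if and only if $\sum\gamma_n=\infty$ and
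$$\limsup_{n\to\infty}\frac{\ln(\gamma_1+\dots+\gamma_n)}{\gamma_1^2+\dots+\gamma_n^2}\ge\frac{L^2}{2}.$$
For instance, $\gamma_n=a/\sqrt n$ has this property precisely when $a\le1/L$. A different necessary and sufficient condition is given for bounded feasible sets.
\end{abstract}

\maketitle


\section{Introduction}

Weak sharp minima were introduced by Burke and Ferris \cite{BF93}, and Marcotte and Zhu \cite{MZ98} carried the notion over to variational inequalities. Under weak sharpness, Matsushita and Xu \cite{MX14} proved finite termination of the gradient projection method for inverse strongly monotone mappings. Al-Homidan, Ansari and Nguyen \cite[Theorem 4.9]{AAN17} estimated the number of iterations. They assumed that the mapping is monotone, $L$-Lipschitz and strongly pseudomonotone with modulus $\mu$, and that the step sizes satisfy $L^2/(2\mu)\le\gamma_n\le\sigma<1$. If $\alpha$ is the modulus of weak sharpness and $D$ is the initial distance to the solution, their bound is
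\begin{equation}\label{old}
\frac{D^2(2\mu+L^3)^2}{(1-\sigma^2)\alpha^2L^4}+1.
\end{equation}
Finite termination was later studied for nonsmooth problems in \cite{AAN17b}, and Trinh, Vinh and Vuong \cite{TVV22} gave iteration estimates for extragradient-type methods. For mappings which are only monotone, Iusem, Jofr\'e and Thompson \cite{IJT19} obtained convergence of a stochastic projection method under weak sharpness, using step sizes with $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$.

In this paper, we determine how far the estimate (\ref{old}) and the conditions on the step sizes can be improved. We consider monotone $L$-Lipschitz problems which are weakly sharp with uniform modulus $\alpha$ (Definition \ref{Def}). This modulus agrees with that of \cite{AAN17} whenever the mapping is constant on the solution set, in particular in the setting of (\ref{old}). Put $\kappa=LD/\alpha$. We compute the worst-case error for every finite list of step sizes, and deduce that the optimal number of iterations is exactly $\lfloor\kappa^2\rfloor+1$. This number is always smaller than (\ref{old}), although strong pseudomonotonicity is not assumed. Choosing the step sizes with full knowledge of the problem lowers the worst case by at most one iteration. When the mapping is also strongly pseudomonotone with modulus $\mu\le 3L/4$, the optimal number has order $1+(L/\mu)^2\ln(1+\mu^2D^2/\alpha^2)$.

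We then characterize the sequences of step sizes which always give finite termination, in two cases: arbitrary sequences on bounded feasible sets, and vanishing sequences on general feasible sets when the mapping is bounded on the solution set. The second result includes the borderline case, in which the one-step estimate is not sufficient. There we use the fact that weak sharpness keeps the iterates from circling a solution at full speed for a long time. The same fact shows that the optimal number of iterations is $(1-s^2)\kappa^2+O(\kappa^{3/2})$ if the mapping is bounded by $\alpha/s$ on the solution set, for a fixed $s\in(0,1)$. All our lower bounds concern the gradient projection method, and they do not restrict other algorithms.


\section{Preliminaries}

Throughout, $X$ is a nonempty closed convex subset of a real Hilbert space $H$, and $[t]_+:=\max\{t,0\}$. The projection $P_X$ is nonexpansive, and $p=P_X(x)$ is the only point of $X$ such that
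\begin{equation}\label{proj}
\langle x-p,z-p\rangle\le0,\quad\text{for all } z\in X.
\end{equation}
Given $F:X\to H$, the variational inequality problem $(X,F)$ has the solution set
$$X^*:=\{x^*\in X:\langle F(x^*),x-x^*\rangle\ge0\text{ for all }x\in X\},$$
which is closed and convex when $F$ is monotone and continuous (see, e.g., \cite{FP03}). We call the problem \textit{affine} if $F$ is affine. The mapping $F$ is \textit{strongly pseudomonotone} with modulus $\mu>0$ if, for $x,y\in X$, the inequality $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge\mu\|y-x\|^2$.

\begin{Definition}\label{Def}
Let $\alpha>0$ and $0\le\mu<L$. A nonempty solution set $X^*$ is weakly sharp with uniform modulus $\alpha$ if
\begin{equation}\label{WS}
\langle F(x^*),x-x^*\rangle\ge\alpha\,\dist(x,X^*),\quad\text{for all }x^*\in X^*,\ x\in X.
\end{equation}
We denote by $\cP(L,\alpha,\mu)$ the class of problems, in arbitrary real Hilbert spaces, which have such a solution set and satisfy, for all $x,y\in X$,
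$$\|F(x)-F(y)\|\le L\|x-y\|,\qquad\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2.$$
The monotone class is $\cP(L,\alpha):=\cP(L,\alpha,0)$.
\end{Definition}

\begin{Remark}
Suppose that $F$ is monotone, continuous and constant on $X^*$; the last property holds if the solution is unique or if $F$ is inverse strongly monotone. Then the left side of (\ref{WS}) does not depend on $x^*$, and we may take $x^*=P_{X^*}(x)$. The proof of Theorem 3.1 in \cite{AAN17} shows that the resulting inequality is equivalent to weak sharpness with modulus $\alpha$ as defined there. If $F$ is not constant on $X^*$, then (\ref{WS}) may be more restrictive, and we do not treat the weaker notion.
\end{Remark}

The \textit{gradient projection method} with step sizes $\gamma_n>0$ is
\begin{equation}\label{GPM}
x_1\in X,\qquad x_{n+1}=P_X(x_n-\gamma_nF(x_n)),\quad n=1,2,\ldots
\end{equation}
We write $d_n:=\dist(x_n,X^*)$. The method \textit{terminates within $N$ iterations} if $x_{N+1}\in X^*$, and the sequence is constant from then on. We set
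$$q(\gamma):=\sqrt{1-2\mu\gamma+L^2\gamma^2}>0.$$
Expanding the square gives the classical estimate
\begin{equation}\label{fwd}
\|x-y-\gamma(F(x)-F(y))\|\le q(\gamma)\|x-y\|,\quad\text{for all }x,y\in X,
\end{equation}
for every problem in $\cP(L,\alpha,\mu)$.


\section{Number of Iterations}

In this section, $D>0$ is a bound on $d_1$, and $\kappa:=LD/\alpha$. We first prove a one-step estimate and construct problems which nearly attain it at every iteration, whatever the step sizes are. We then optimize the step sizes for three classes of problems.

\begin{Lemma}\label{Lstep}
Let $(X,F)\in\cP(L,\alpha,\mu)$. Then $\|x_{n+1}-y\|\le q(\gamma_n)\|x_n-y\|$ for all $y\in X^*$, and
\begin{equation}\label{step}
d_{n+1}\le[q(\gamma_n)d_n-\alpha\gamma_n]_+.
\end{equation}
\end{Lemma}

\begin{proof}
The first claim follows from (\ref{fwd}), since $y=P_X(y-\gamma_nF(y))$. Now let
$$y=P_{X^*}(x_n),\quad y'=P_{X^*}(x_{n+1}),\quad p=x_{n+1}-y',$$
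and $z=x_n-y-\gamma_n(F(x_n)-F(y))$. By (\ref{proj}),
$$0\le\langle x_n-\gamma_nF(x_n)-x_{n+1},p\rangle=\langle z,p\rangle+\langle y-y',p\rangle-\|p\|^2-\gamma_n\langle F(y),p\rangle.$$
Here $\|z\|\le q(\gamma_n)d_n$ by (\ref{fwd}), and $\langle y-y',p\rangle\le0$ by (\ref{proj}) for the set $X^*$. Monotonicity gives $\langle F(y),y-y'\rangle\ge\langle F(y'),y-y'\rangle\ge0$. Hence, by (\ref{WS}),
$$\langle F(y),p\rangle\ge\langle F(y),x_{n+1}-y\rangle\ge\alpha\|p\|.$$
Thus $\|p\|^2\le(q(\gamma_n)d_n-\alpha\gamma_n)\|p\|$. Since $\|p\|=d_{n+1}$, we obtain (\ref{step}).
\end{proof}

We identify $\R^3$ with $\mathbb C\times\R$. For $s\in(0,1)$ and $\bar r\in(0,\infty]$, put $c=\sqrt{1-s^2}$, $\zeta=\mu+i\sqrt{L^2-\mu^2}$ and
\begin{equation}\label{cone}
X=\{(u,t):s|u|\le ct,\ t\le s\bar r\},\qquad F(u,t)=\Big(\zeta u,\ \mu t+\frac\alpha s\Big).
\end{equation}
The set $X$ is a circular cone, truncated if $\bar r<\infty$.

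\begin{Lemma}\label{Lcone}
The problem {\rm(\ref{cone})} belongs to $\cP(L,\alpha,\mu)$, and $X^*=\{0\}$. If $x_1=d_1(c,s)$ with $0<d_1\le\bar r$, then, for all step sizes and all $n$,
\begin{equation}\label{rec}
d_{n+1}=\min\big\{\bar r,\,[\hat q(\gamma_n)d_n-\alpha\gamma_n]_+\big\},\quad\text{where }\hat q(\gamma):=c^2q(\gamma)+s^2(1-\mu\gamma).
\end{equation}
\end{Lemma}

\begin{proof}
Since $|\zeta|=L$ and $\mathrm{Re}\,\zeta=\mu$, the mapping $F$ satisfies the Lipschitz and monotonicity conditions of Definition \ref{Def}. Every $x=(u,t)\in X$ has $\|x\|\le t/s\le\bar r$, so
$$\langle F(x),x\rangle\ge\langle F(0),x\rangle=\alpha t/s\ge\alpha\|x\|.$$
Hence $0\in X^*$. Any solution satisfies $\langle F(x),x\rangle\le0$, so $X^*=\{0\}$ and (\ref{WS}) holds.

Suppose that $x_n=d_n(c\omega,s)$ with $|\omega|=1$, and write $\gamma=\gamma_n$ and $q=q(\gamma)=|1-\gamma\zeta|$. Then, for some $\omega'$ with $|\omega'|=1$,
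$$w:=x_n-\gamma F(x_n)=(cqd_n\omega',t'),\qquad t'=(1-\mu\gamma)sd_n-\alpha\gamma/s.$$
In terms of the orthonormal vectors $e=(c\omega',s)$ and $\nu=(s\omega',-c)$, we have $w=Ae+B\nu$ with
$$A=\hat q(\gamma)d_n-\alpha\gamma,\qquad B=sc(q-1+\mu\gamma)d_n+c\alpha\gamma/s.$$
Note that $B>0$, because $q\ge|1-\mu\gamma|$. Let $z=(u,t)\in X$. Then $\langle\nu,z\rangle\le s|u|-ct\le0$. We check (\ref{proj}) in three cases.
\begin{itemize}
\item If $0\le A\le\bar r$, then $\langle w-Ae,z-Ae\rangle=B\langle\nu,z\rangle\le0$, so $x_{n+1}=Ae$.
\item If $A>\bar r$, then $\langle w-\bar re,z-\bar re\rangle=(A-\bar r)(\langle e,z\rangle-\bar r)+B\langle\nu,z\rangle\le0$, so $x_{n+1}=\bar re$.
\item If $A<0$, then $\langle w,z\rangle\le cqd_n|u|+t't\le tA/s\le0$, so $x_{n+1}=0$.
\end{itemize}
In each case $x_{n+1}=d_{n+1}(c\omega',s)$ with $d_{n+1}$ as in (\ref{rec}), and the result follows by induction.
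\end{proof}

\begin{Remark}
A plane rotation is the classical example on which forward steps fail for a monotone mapping. In (\ref{cone}) it is combined with the epigraph of a norm. When the cone is nearly flat, the projection contributes the decrease $\alpha\gamma_n$ forced by weak sharpness and almost nothing more.
\end{Remark}

Given $\gamma_1,\dots,\gamma_N$, we set
$$Q_n:=\prod_{k=1}^nq(\gamma_k),\qquad S_N=S_N(\gamma_1,\dots,\gamma_N):=\sum_{n=1}^N\frac{\gamma_n}{Q_n},$$
with $Q_0=1$ and $S_0=0$.

\begin{Theorem}\label{Texact}
Let $\gamma_1,\dots,\gamma_N>0$. The supremum of $d_{N+1}$, over all problems in $\cP(L,\alpha,\mu)$ and all starting points with $d_1\le D$, equals
$$Q_N\,[D-\alpha S_N]_+.$$
The supremum is the same for affine problems on polytopes in $\R^3$ with a unique solution. In particular, these step sizes guarantee termination within $N$ iterations if and only if $\kappa\le LS_N$.
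\end{Theorem}

\begin{proof}
The recursion $b_1=D$, $b_{n+1}=[q(\gamma_n)b_n-\alpha\gamma_n]_+$ has the solution $b_{n+1}=Q_n[D-\alpha S_n]_+$, and $d_n\le b_n$ by Lemma \ref{Lstep}. For the problem (\ref{cone}) with $\bar r=\infty$ and $d_1=D$, Lemma \ref{Lcone} gives $d_{N+1}\to b_{N+1}$ as $s\to0$. Replacing the cone by the convex hull of $0,x_1,\dots,x_{N+1}$ leaves these iterates and the solution unchanged, and the problem stays in $\cP(L,\alpha,\mu)$.
\end{proof}

\subsection{Optimal Step Sizes}

For a class of problems, the \textit{optimal number of iterations} is the least $N$ for which a single list $\gamma_1,\dots,\gamma_N$ gives $x_{N+1}\in X^*$ for all problems in the class and all starting points with $d_1\le D$. With $\beta:=\mu/L$, define
$$\Psi(K):=\sqrt{\frac{K^2+2\beta K+1}{1-\beta^2}},\qquad K_0:=0,\qquad K_{n+1}:=\Psi(K_n).$$

\begin{Theorem}\label{Topt}
Let $0\le\mu<L$.
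\begin{itemize}
\item[{\rm (a)}] If $\kappa<K_N$, then the optimal number of iterations for $\cP(L,\alpha,\mu)$ is at most $N$.
\item[{\rm (b)}] If $\kappa>K_N$, then there are an affine problem in $\R^3$ belonging to $\cP(L,\alpha,\mu)$ and a starting point with $d_1=D$ such that $x_{N+1}\notin X^*$ for every choice of step sizes.
\item[{\rm (c)}] The optimal number of iterations for $\cP(L,\alpha)$ is exactly $\lfloor\kappa^2\rfloor+1$. For some affine problem in $\R^3$ of this class and some starting point with $d_1=D$, every choice of step sizes needs at least $\kappa^2$ iterations.
\end{itemize}
\end{Theorem}

\begin{proof}
Let $K\ge0$ and $g=L\gamma>0$, so that $q(\gamma)^2=(g-\beta)^2+1-\beta^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{CS}
g+K=(g-\beta)+\sqrt{1-\beta^2}\,\frac{K+\beta}{\sqrt{1-\beta^2}}\le q(\gamma)\Psi(K).
\end{equation}
If $K+\beta>0$, equality holds for $g=(1+\beta K)/(K+\beta)$. If $K=\beta=0$, the inequality is strict, and the ratio of its two sides tends to $1$ as $g\to\infty$. Since
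\begin{equation}\label{tail}
LS_N(\gamma_1,\dots,\gamma_N)=\frac{L\gamma_1+LS_{N-1}(\gamma_2,\dots,\gamma_N)}{q(\gamma_1)},
\end{equation}
induction shows that the supremum of $LS_N$ over all step sizes is $K_N$. Together with Theorem \ref{Texact}, this proves (a).

(b)\ Take (\ref{cone}) with $\bar r=\infty$ and $x_1=D(c,s)$, where $s$ is so small that $\theta:=1-2s^2$ is positive and $\theta^N\kappa>K_N$. Since $q(\gamma)\ge|1-\mu\gamma|$, we have $\hat q(\gamma)\ge\theta q(\gamma)$ for every $\gamma>0$. By (\ref{rec}),
$$\frac{d_{n+1}}{Q_n}\ge\theta\frac{d_n}{Q_{n-1}}-\frac{\alpha\gamma_n}{Q_n}.$$
Therefore, for any step sizes,
$$\frac{d_{N+1}}{Q_N}\ge\theta^ND-\alpha S_N\ge\frac\alpha L(\theta^N\kappa-K_N)>0.$$

(c)\ For $\mu=0$ we have $K_N=\sqrt N$. Moreover, $LS_1<1$, so (\ref{CS}) and (\ref{tail}) give $LS_N<\sqrt N$ for all $N\ge1$. By Theorem \ref{Texact}, some list of $N$ step sizes guarantees termination if and only if $\kappa^2<N$. The last claim is (b) with $N=\lceil\kappa^2\rceil-1$.
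\end{proof}

\begin{Remark}
Optimal step sizes for $\cP(L,\alpha)$ are explicit. Let $N=\lfloor\kappa^2\rfloor+1$, choose $\varepsilon\in(0,1)$ with $N-\varepsilon\ge\kappa^2$, and put
$$\gamma_n=\frac1{L\sqrt{N-n-\varepsilon}}\quad\text{for }n<N,\qquad\gamma_N=\frac1L\sqrt{\frac{1-\varepsilon}\varepsilon}.$$
By (\ref{tail}) and the equality case of (\ref{CS}), $LS_N=\sqrt{N-\varepsilon}\ge\kappa$. For comparison, (\ref{old}) exceeds $\kappa^2+1$, because $(2\mu+L^3)^2>L^6$.
\end{Remark}

\subsection{Strongly Pseudomonotone Mappings}

We turn to the class of problems for which (\ref{old}) was proved. We use the following inequality of Khanh and Vuong \cite{KV14} (see also \cite[Lemma 4.8]{AAN17}). If $F$ is $L$-Lipschitz and strongly pseudomonotone with modulus $\mu$, and a solution exists, then the iterates (\ref{GPM}) satisfy
\begin{equation}\label{KV}
\big[1+\gamma_n(2\mu-\gamma_nL^2)\big]d_{n+1}^2\le d_n^2.
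\end{equation}

\begin{Theorem}\label{Tpseudo}
Consider the problems in $\cP(L,\alpha)$ whose mapping is strongly pseudomonotone with modulus $\mu>0$, and let
$$\Lambda:=\frac{\ln(1+\mu^2D^2/\alpha^2)}{\ln(1+\mu^2/L^2)}.$$
\begin{itemize}
\item[{\rm (a)}] The optimal number of iterations for this class is at most $2\Lambda+2$.
\item[{\rm (b)}] If $\mu\le3L/4$, then, for some problem in this class and some starting point with $d_1=D$, every choice of step sizes needs at least $\Lambda/3$ iterations.
\end{itemize}
\end{Theorem}

\begin{proof}
Put $\beta=\mu/L$ and $\xi=\beta^2\kappa^2=\mu^2D^2/\alpha^2$.

(a)\ We use $\ln(1+\beta^2)\le\beta^2$. If $\xi\le1$, then $\xi\le2\ln(1+\xi)$, and Theorem \ref{Topt} (c) gives the bound $\xi/\beta^2+1\le2\Lambda+1$. If $\xi>1$, we first make $\lceil\ln\xi/\ln(1+\beta^2)\rceil$ iterations with $\gamma_n=\mu/L^2$. By (\ref{KV}), the distance is then at most $\alpha/\mu$. By Theorem \ref{Topt} (c), at most $\beta^{-2}+1$ further iterations are needed. Since $1+\ln\xi\le2\ln(1+\xi)$, the total is at most $2\Lambda+2$.

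(b)\ The class contains $\cP(L,\alpha,\mu)$. From $2\beta K\le1+\beta^2K^2$, we get
$$1+\beta^2\Psi(K)^2=\frac{1+\beta^2K^2+2\beta^3K}{1-\beta^2}\le\frac{1+\beta^2}{1-\beta^2}(1+\beta^2K^2).$$
For $\beta\le3/4$ we have $(1+\beta^2)^2(1-\beta^2)\ge1$, and hence $1+\beta^2K_N^2\le(1+\beta^2)^{3N}$. Thus $K_N<\kappa$ for $N=\lceil\Lambda/3\rceil-1$, and Theorem \ref{Topt} (b) applies.
\end{proof}

\begin{Remark}
The dependence on $D$ is also logarithmic for the step sizes $L^2/(2\mu)\le\gamma_n\le\sigma<1$ used in \cite{AAN17}. For them, the factor in (\ref{KV}) is at least $1+L^2(1-\sigma^2)$. By (\ref{step}) for the class $\cP(L,\alpha)$, we have $x_{n+1}\in X^*$ as soon as $d_n\le\alpha L^2/(2\mu+L^3)$.
\end{Remark}

\subsection{Mappings Bounded on the Solution Set}

From now on, we work in $\cP(L,\alpha)$. In (\ref{cone}) we have $\|F(0)\|=\alpha/s$, and the worst case was approached by letting $s\to0$. We show that a bound on $F$ over $X^*$ does improve the worst case. We write
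$$q_n:=\sqrt{1+L^2\gamma_n^2},\qquad h_n:=x_n-x_{n+1},\qquad v_n:=\|h_n\|/\gamma_n.$$

\begin{Lemma}\label{Lenergy}
Let $(X,F)\in\cP(L,\alpha)$. For all $k$ and all $y\in X^*$, we have
\begin{gather}
\|x_{k+1}-y\|^2+2\alpha\gamma_kd_{k+1}\le\|x_k-y\|^2+2\gamma_k\langle F(x_k)-F(y),h_k\rangle-\|h_k\|^2,\label{energy}\\
\gamma_kv_k^2\le\langle F(x_k),h_k\rangle,\qquad v_{k+1}\le q_kv_k.\label{speed}
\end{gather}
\end{Lemma}

\begin{proof}
By (\ref{proj}),
\begin{equation}\label{projk}
\langle h_k-\gamma_kF(x_k),x_{k+1}-z\rangle\ge0,\quad\text{for all }z\in X.
\end{equation}
Taking $z=y$, and then using (\ref{WS}) and $\langle F(x_k)-F(y),x_k-y\rangle\ge0$, we obtain
$$\langle h_k,x_{k+1}-y\rangle\ge\gamma_k\langle F(x_k),x_{k+1}-y\rangle\ge\alpha\gamma_kd_{k+1}-\gamma_k\langle F(x_k)-F(y),h_k\rangle.$$
Expanding $\|x_k-y\|^2=\|(x_{k+1}-y)+h_k\|^2$ now gives (\ref{energy}).

The first inequality in (\ref{speed}) is (\ref{projk}) with $z=x_k$. We apply it with index $k+1$, and then use (\ref{projk}) with $z=x_{k+2}$ and (\ref{fwd}). This yields
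\begin{align*}
v_{k+1}\|h_{k+1}\|&\le\langle F(x_{k+1}),h_{k+1}\rangle\\
&\le\langle h_k/\gamma_k-F(x_k)+F(x_{k+1}),h_{k+1}\rangle\le q_kv_k\|h_{k+1}\|,
\end{align*}
which proves the second inequality.
\end{proof}

The next lemma says that the iterates have their mean away from the solution. This limits their spread, and hence their speed.

\begin{Lemma}\label{Lwindow}
Let $(X,F)\in\cP(L,\alpha)$, let $s\in(0,1)$, and suppose that $\|F\|\le\alpha/s$ on $X^*$. For $m<n$, put
$$y=P_{X^*}(x_m),\qquad T=\sum_{k=m}^{n-1}\gamma_k,\qquad\Pi=\prod_{k=m}^{n-1}q_k,\qquad\bar x=\frac1T\sum_{k=m}^{n-1}\gamma_kx_k.$$
Then $\|x_k-y\|\le\Pi d_m$ and $d_k\ge d_n/\Pi$ for $m\le k\le n$, and
\begin{gather}
\frac1T\sum_{k=m}^{n-1}\gamma_k\|x_k-\bar x\|^2\le\Pi^2d_m^2-\frac{s^2d_n^2}{\Pi^2},\label{var}\\
v_n^2\le L^2(\Pi^4d_m^2-s^2d_n^2)+\frac{4\Pi^3d_m}T\Big(\frac\alpha s+L\Pi d_m\Big).\label{slow}
\end{gather}
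\end{Lemma}

\begin{proof}
The first two claims follow from Lemma \ref{Lstep}, since $q_k\ge1$. Averaging (\ref{WS}) over the points $x_k$ gives
$$\frac\alpha s\|\bar x-y\|\ge\langle F(y),\bar x-y\rangle\ge\frac{\alpha d_n}\Pi.$$
The left side of (\ref{var}) equals $T^{-1}\sum\gamma_k\|x_k-y\|^2-\|\bar x-y\|^2$, so (\ref{var}) follows.

Since $\bar x\in X$, the first inequality in (\ref{speed}) gives
$$\gamma_kv_k^2\le\gamma_kv_kL\|x_k-\bar x\|+\langle F(\bar x),h_k\rangle,$$
and therefore $\gamma_kv_k^2\le\gamma_kL^2\|x_k-\bar x\|^2+2\langle F(\bar x),h_k\rangle$. By the second inequality in (\ref{speed}), $v_k\ge v_n/\Pi$ for $m\le k<n$. Summing over these $k$, we get
$$\frac{Tv_n^2}{\Pi^2}\le L^2\sum_{k=m}^{n-1}\gamma_k\|x_k-\bar x\|^2+2\langle F(\bar x),x_m-x_n\rangle.$$
Now (\ref{slow}) follows from (\ref{var}), $\|F(\bar x)\|\le\alpha/s+L\Pi d_m$ and $\|x_m-x_n\|\le2\Pi d_m$.
\end{proof}

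\begin{Theorem}\label{Tangle}
Fix $s\in(0,1)$. For the problems in $\cP(L,\alpha)$ with $\|F\|\le\alpha/s$ on $X^*$, the optimal number of iterations is
$$(1-s^2)\kappa^2+O(\kappa^{3/2})\quad\text{as }\kappa\to\infty,$$
where the implied constant depends only on $s$.
\end{Theorem}

\begin{proof}
Replacing $X$, $F$ and $\gamma_n$ by $(L/\alpha)X$, $x\mapsto F(\alpha x/L)/\alpha$ and $L\gamma_n$, we may assume that $L=\alpha=1$ and $D=\kappa$. Put $\tau=1-s^2$.

For the lower bound, take (\ref{cone}) with $\mu=0$, $\bar r=\infty$ and $x_1=\kappa(c,s)$, where $\kappa>\tau^{-2}$. Suppose that $d_n^2\ge\kappa$. By (\ref{rec}) and the Cauchy--Schwarz inequality,
$$d_{n+1}\ge s^2d_n+\tau d_n\sqrt{1+\gamma_n^2}-\gamma_n\ge s^2d_n+\sqrt{\tau^2d_n^2-1}=d_n-\delta_n,$$
where $\delta_n=\big(\tau d_n+\sqrt{\tau^2d_n^2-1}\big)^{-1}$. Hence
$$d_n^2-d_{n+1}^2\le2d_n\delta_n\le(\tau^2-1/\kappa)^{-1/2}.$$
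So every choice of step sizes needs at least $(\kappa^2-\kappa)\sqrt{\tau^2-1/\kappa}=\tau\kappa^2-O(\kappa)$ iterations.

For the upper bound, suppose that $d_m\le R$ with $R$ large. We make $J=\lceil R^{3/2}\rceil$ iterations with the step size $\gamma=1/(\tau R)$, and set $n=m+J$. We claim that
\begin{equation}\label{phase}
d_n^2\le\tilde R^2:=R^2-J/\tau+CR,
\end{equation}
where $C>0$ depends only on $s$. We may assume that $d_n^2\ge R^2-J/\tau$. In the notation of Lemma \ref{Lwindow}, we then have $\Pi=1+O(R^{-1/2})$ and $d_n/\Pi\ge R(1-O(R^{-1/2}))$. The sum of the last two terms in (\ref{energy}) is at most
$$\gamma^2\|x_k-\bar x\|^2+2\gamma\langle F(\bar x)-F(y),h_k\rangle.$$
We sum (\ref{energy}) over $m\le k<n$. Since $\sum h_k=x_m-x_n$, Lemma \ref{Lwindow} gives
\begin{align*}
d_n^2&\le R^2-\frac{2\gamma Jd_n}\Pi+\gamma^2J\Big(\Pi^2R^2-\frac{s^2d_n^2}{\Pi^2}\Big)+4\gamma\Pi^2R^2\\
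&\le R^2-\frac{2J}\tau+\frac J\tau+O(JR^{-1/2})+O(R).
\end{align*}
This proves (\ref{phase}).

Choose $R_0\ge1$, depending only on $s$, such that for $R\ge R_0$ we have (\ref{phase}) and $0<\tilde R^2\le R^2-R^{3/2}/2$. By the concavity of $t\mapsto t^{3/4}$,
$$R^{3/2}-\tilde R^{3/2}\ge\tfrac34R^{-1/2}(R^2-\tilde R^2)\ge\tfrac38R.$$
Consequently,
$$J=\tau(R^2-\tilde R^2)+\tau CR\le\tau(R^2-\tilde R^2)+3C(R^{3/2}-\tilde R^{3/2}).$$
We start from $R=\kappa$ and replace $R$ by $\tilde R$ until $R<R_0$. This takes at most $\tau\kappa^2+3C\kappa^{3/2}$ iterations, and by Theorem \ref{Topt} (c), at most $R_0^2+1$ further iterations reach $X^*$. None of the step sizes depends on the particular problem.
\end{proof}


\section{Finite Termination Property}

The step sizes found above depend on $D$ and $\alpha$. In this section, we fix an infinite sequence $\{\gamma_n\}$ and ask whether it gives finite termination from every starting point. We first establish a general test, and then apply it to bounded feasible sets and to vanishing step sizes. For $\ell>0$, set
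$$q_n(\ell):=\sqrt{1+\ell^2\gamma_n^2},\qquad W_m(\ell):=\sum_{n=m}^\infty\frac{\gamma_n}{q_m(\ell)\cdots q_n(\ell)}\in(0,\infty].$$
Then $q_m(\ell)W_m(\ell)=\gamma_m+W_{m+1}(\ell)$.

\begin{Lemma}\label{Ltest}
Let $\{\gamma_n\}$ be any sequence of positive numbers.
\begin{itemize}
\item[{\rm (a)}] If the method does not terminate on a problem in $\cP(L,\alpha)$, then $d_m\ge\alpha W_m(L)$ for all $m$.
\item[{\rm (b)}] If $0<\ell<L$ and $W_1(\ell)<\infty$, then there are an affine problem in $\R^3$ belonging to $\cP(L,\alpha)$, with a unique solution, and a starting point such that $d_n\ge1$ for all $n$. If $\sup_mW_m(\ell)<\infty$, then $X$ can be taken compact.
\end{itemize}
\end{Lemma}

\begin{proof}
(a)\ Apply Theorem \ref{Texact} to the iterates starting from $x_m$, and let $N\to\infty$.

(b)\ Take (\ref{cone}) with $\mu=0$, $c^2=\ell/L$ and $\bar r=1+\alpha\sup_mW_m(\ell)$. By the triangle inequality in $\mathbb C$,
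$$\hat q(\gamma_n)=s^2+c^2|1+iL\gamma_n|\ge|1+i\ell\gamma_n|=q_n(\ell).$$
Start from $x_1=(1+\alpha W_1(\ell))(c,s)$. If $d_n\ge1+\alpha W_n(\ell)$, then
$$\hat q(\gamma_n)d_n-\alpha\gamma_n\ge q_n(\ell)+\alpha W_{n+1}(\ell).$$
Hence (\ref{rec}) gives $d_{n+1}\ge1+\alpha W_{n+1}(\ell)$, and the claim follows by induction.
\end{proof}

\begin{Remark}
Every sequence of step sizes thus has a critical Lipschitz constant
$$L^*=\inf\{\ell>0:W_1(\ell)<\infty\}\in[0,\infty].$$
The method always terminates on $\cP(L,\alpha)$ if $L<L^*$, and it can stay away from $X^*$ if $L>L^*$. Theorem \ref{Tmain} below settles the case $L=L^*$ when $\gamma_n\to0$ and $F$ is bounded on $X^*$.
\end{Remark}

\subsection{Bounded Feasible Sets}

\begin{Theorem}\label{Tbounded}
Let $L,\alpha>0$ and let $\{\gamma_n\}$ be any sequence of positive numbers. The method terminates from every starting point, for every problem in $\cP(L,\alpha)$ with bounded $X$, if and only if for each $B>0$ there are indices $m\le n$ such that
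\begin{equation}\label{block}
\sum_{k=m}^n\gamma_k>B\quad\text{and}\quad\sum_{k=m}^n\gamma_k^2\le1.
\end{equation}
\end{Theorem}

\begin{proof}
Since $q_k(L)\le e^{L^2\gamma_k^2/2}$, condition (\ref{block}) gives $W_m(L)\ge Be^{-L^2/2}$. If $B$ can be arbitrarily large, then termination follows from Lemma \ref{Ltest} (a), because $d_m\le\mathrm{diam}\,X$.

Conversely, suppose that, for some $B$, no indices satisfy (\ref{block}). Fix $\ell\in(0,L)$ and $m$. Split $\{m,m+1,\dots\}$ into consecutive blocks $I_0,I_1,\dots$, ending each block at the first index at which the sum of $\gamma_k^2$ over the block exceeds $1$. There may be a final infinite block. The product of $q_k(\ell)$ over a finite block is at least $\sqrt{1+\ell^2}$. In each block, the step sizes other than the last one (if there is one) have sum at most $B$, and the last one satisfies $\gamma_k/q_k(\ell)\le1/\ell$. Therefore,
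$$W_m(\ell)\le\Big(B+\frac1\ell\Big)\sum_{j=0}^\infty(1+\ell^2)^{-j/2}.$$
This bound does not depend on $m$, so Lemma \ref{Ltest} (b) gives a problem with compact $X$ on which the method does not terminate.
\end{proof}

\begin{Remark}
The condition of Theorem \ref{Tbounded} involves neither $L$ nor $\alpha$. It holds whenever $\gamma_n\to0$ and $\sum\gamma_n=\infty$. It fails whenever $\inf\gamma_n>0$. Hence, with the step sizes of \cite[Theorem 4.9]{AAN17}, strong pseudomonotonicity cannot be dropped, even for compact $X$.
\end{Remark}

\subsection{Vanishing Step Sizes}

We now allow unbounded feasible sets. Put
$$\Gamma_n:=\sum_{k=1}^n\gamma_k,\qquad\Sigma_n:=\sum_{k=1}^n\gamma_k^2,\qquad\lambda:=\limsup_{n\to\infty}\frac{\ln\Gamma_n}{\Sigma_n}.$$
The following lemma is a version of Cahen's formula for the abscissa of convergence of a Dirichlet series (see \cite{HR15}).

\begin{Lemma}\label{LCahen}
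Let $\gamma_n\to0$ and $\Gamma_n\to\infty$. Then $W_1(\ell)=\infty$ if $\ell^2<2\lambda$, and $W_1(\ell)<\infty$ if $\ell^2>2\lambda$.
\end{Lemma}

\begin{proof}
Let $\ell^2/2<t<\lambda$. For infinitely many $n$ we have $t\Sigma_n\le\ln\Gamma_n$, and for these $n$,
$$W_1(\ell)\ge\Gamma_ne^{-\ell^2\Sigma_n/2}\ge\Gamma_n^{1-\ell^2/(2t)}.$$
Thus $W_1(\ell)=\infty$.

Now let $\lambda<t<t'<\ell^2/2$. Since $\gamma_k\to0$, we have $\ln q_k(\ell)\ge t'\gamma_k^2$ for large $k$. So, for some $C>0$ and all large $n$,
$$q_1(\ell)\cdots q_n(\ell)\ge Ce^{t'\Sigma_n}\ge C\,\Gamma_n^{t'/t}.$$
The series $\sum\gamma_n\Gamma_n^{-t'/t}$ converges by comparison with $\int_{\Gamma_1}^\infty x^{-t'/t}\,dx$.
\end{proof}

\begin{Theorem}\label{Tmain}
Let $L,\alpha>0$ and let $\{\gamma_n\}$ be a sequence of positive numbers tending to $0$. Then the following statements are equivalent:
\begin{itemize}
\item[{\rm (i)}] the method terminates from every starting point, for every problem in $\cP(L,\alpha)$ with $F$ bounded on $X^*$;
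\item[{\rm (ii)}] $\liminf_{n\to\infty}d_n=0$ from every starting point, for every affine problem in $\R^3$ which belongs to $\cP(L,\alpha)$ and has a unique solution;
\item[{\rm (iii)}] $\sum\gamma_n=\infty$ and $\lambda\ge L^2/2$.
\end{itemize}
If $\sum\gamma_n=\infty$ and $\lambda>L^2/2$, then {\rm (i)} holds without the boundedness assumption.
\end{Theorem}

\begin{proof}
Clearly (i) implies (ii). If (iii) fails, then $W_1(\ell)<\infty$ for some $\ell<L$, either because $\sum\gamma_n<\infty$ or by Lemma \ref{LCahen}. So (ii) fails by Lemma \ref{Ltest} (b). The last assertion follows from Lemmas \ref{LCahen} and \ref{Ltest} (a).

It remains to show that (iii) implies (i). Choose $s\in(0,1)$ with $\|F\|\le\alpha/s$ on $X^*$, and suppose that $d_n>0$ for all $n$. We shall bound $d_n$ by a sequence which follows the worst-case recursion for some constant $\ell<L$.

\textit{Step 1: $d_n\to\infty$.} Fix $B>0$. Given $m$, let $n$ be the first index with $\sum_{k=m}^n\gamma_k\ge B$. Since $\gamma_k\to0$, the sum $\sum_{k=m}^n\gamma_k^2$ tends to $0$ as $m\to\infty$. Hence $\liminf_mW_m(L)\ge B$. As $B$ is arbitrary, Lemma \ref{Ltest} (a) gives $d_m\to\infty$.

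\textit{Step 2: a better estimate at indices not preceded by a large decrease.} Choose $\rho>1$, $\theta\in(0,1)$ and $\ell\in(0,L)$ such that
$$\rho^2(1+s^2/4)-s^2<\theta^2,\qquad(2\theta-\theta^2)L^2<\ell^2.$$
This is possible because the left side of the first inequality equals $1-3s^2/4$ at $\rho=1$. Put $T_0=16/(Ls^2)$. For large $n$, let $m=m(n)<n$ be the largest index such that $T=\sum_{k=m}^{n-1}\gamma_k\ge T_0$, and let $\Pi$ be as in Lemma \ref{Lwindow}. As $n\to\infty$, we have $m\to\infty$, $T\to T_0$ and $\Pi\to1$. We claim that, for all large $n$,
\begin{equation}\label{better}
d_{m(n)}\le\rho\,d_n\quad\Longrightarrow\quad d_{n+1}\le q_n(\ell)d_n-\alpha\gamma_n.
\end{equation}
Indeed, if $d_m\le\rho\,d_n$, then (\ref{slow}) gives
$$\frac{v_n^2}{L^2d_n^2}\le\Pi^4\rho^2-s^2+\frac{4\Pi^3\rho}{LT_0}\Big(\frac\alpha{sLd_n}+\Pi\rho\Big).$$
By Step 1, the right side tends to $\rho^2(1+s^2/4)-s^2$. So $v_n\le\theta Ld_n$ if $n$ is large. We apply (\ref{energy}) with $k=n$ and $y=P_{X^*}(x_n)$. Since $v\mapsto2Ld_nv-v^2$ increases on $[0,Ld_n]$, we get
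\begin{align*}
(d_{n+1}+\alpha\gamma_n)^2&\le d_n^2+\gamma_n^2\big(2Ld_nv_n-v_n^2+\alpha^2\big)\\
&\le d_n^2+\gamma_n^2\big((2\theta-\theta^2)L^2d_n^2+\alpha^2\big).
\end{align*}
By Step 1 and the choice of $\ell$, this is at most $q_n(\ell)^2d_n^2$ for large $n$. This proves (\ref{better}).

\textit{Step 3: comparison.} Choose $n_0$ such that, for $n\ge n_0$, the implication (\ref{better}) holds and
$$q_n(L)\le\sqrt\rho,\qquad\alpha T\le(\rho-\sqrt\rho)\,d_n.$$
Define $b_{n+1}=q_n(\ell)b_n-\alpha\gamma_n$ for $n\ge1$, with $b_1$ so large that $d_k\le b_k$ for $k\le n_0$. We show that $d_n\le b_n$ for all $n$. Let $n\ge n_0$ and assume that $d_k\le b_k$ for $k\le n$. These $b_k$ are positive, so $b_{k+1}\ge b_k-\alpha\gamma_k$ for $k\le n$.

If $\sqrt\rho\,d_n\le b_n$, then (\ref{step}) and $d_{n+1}>0$ give
$$d_{n+1}\le q_n(L)d_n-\alpha\gamma_n\le b_n-\alpha\gamma_n\le b_{n+1}.$$
If $\sqrt\rho\,d_n>b_n$, then
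$$d_{m(n)}\le b_{m(n)}\le b_n+\alpha T\le\rho\,d_n,$$
and (\ref{better}) gives $d_{n+1}\le b_{n+1}$. This completes the induction.

On the other hand,
$$\frac{b_{n+1}}{q_1(\ell)\cdots q_n(\ell)}=b_1-\alpha\sum_{k=1}^n\frac{\gamma_k}{q_1(\ell)\cdots q_k(\ell)}.$$
Since $\ell^2<L^2\le2\lambda$, the right side tends to $-\infty$ by Lemma \ref{LCahen}. This contradicts $b_n\ge d_n>0$.
\end{proof}

\begin{Remark}
Let $\gamma_n=an^{-p}$ with $a,p>0$. Then (iii) holds if and only if
$$\tfrac12<p\le1,\qquad\text{or}\qquad p=\tfrac12\ \text{ and }\ a\le1/L.$$
Indeed, $\lambda=0$ for $p<1/2$, $\lambda=1/(2a^2)$ for $p=1/2$, and $\lambda=\infty$ for $1/2<p\le1$. In general, a vanishing sequence works for every Lipschitz constant if and only if $\lambda=\infty$. This is strictly weaker than the conditions $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$ used in the stochastic setting of \cite{IJT19}, as $\gamma_n=(n\ln(n+1))^{-1/2}$ shows.
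\end{Remark}

\begin{Remark}
The borderline case of Theorem \ref{Tmain} cannot be deduced from the one-step estimate (\ref{step}). Take $L=1$ and $\gamma_n^2=n^{-1}(1+4/\ln(n+1))$. Then $\lambda=1/2$, so statement (i) holds. However, $q_1(1)\cdots q_n(1)$ has order $\sqrt n\,(\ln n)^2$, and hence $W_1(1)<\infty$. Let $D>\alpha W_1(1)$. By Theorem \ref{Texact}, the number of iterations is unbounded over the problems in $\cP(1,\alpha)$ with a unique solution and $d_1\le D$, although it is finite for each of them.
\end{Remark}


\begin{thebibliography}{99}

\bibitem{AAN17} S. Al-Homidan, Q. H. Ansari, L. V. Nguyen, Finite convergence analysis and weak sharp solutions for variational inequalities, Optim. Lett. 11 (2017), 1647--1662. Results are numbered as in arXiv:1705.03271.

\bibitem{AAN17b} S. Al-Homidan, Q. H. Ansari, L. V. Nguyen, Weak sharp solutions for nonsmooth variational inequalities, J. Optim. Theory Appl. 175 (2017), 683--701.

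\bibitem{BF93} J. V. Burke, M. C. Ferris, Weak sharp minima in mathematical programming, SIAM J. Control Optim. 31 (1993), 1340--1359.

\bibitem{FP03} F. Facchinei, J.-S. Pang, Finite-Dimensional Variational Inequalities and Complementarity Problems, Springer, New York, 2003.

\bibitem{HR15} G. H. Hardy, M. Riesz, The General Theory of Dirichlet's Series, Cambridge University Press, 1915.

\bibitem{IJT19} A. N. Iusem, A. Jofr\'e, P. Thompson, Incremental constraint projection methods for monotone stochastic variational inequalities, Math. Oper. Res. 44 (2019), 236--263.

\bibitem{KV14} P. D. Khanh, P. T. Vuong, Modified projection method for strongly pseudomonotone variational inequalities, J. Global Optim. 58 (2014), 341--350.

\bibitem{MZ98} P. Marcotte, D. Zhu, Weak sharp solutions of variational inequalities, SIAM J. Optim. 9 (1998), 179--189.

\bibitem{MX14} S. Matsushita, L. Xu, On finite convergence of iterative methods for variational inequalities in Hilbert spaces, J. Optim. Theory Appl. 161 (2014), 701--715.

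\bibitem{TVV22} T. Q. Trinh, L. V. Vinh, P. T. Vuong, Finite convergence of extragradient-type methods for solving variational inequalities under weak sharp condition, Comput. Appl. Math. 41 (2022).

\end{thebibliography}

\end{document}
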